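# Cycles in the Comparative Testing of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Najjar and Weinstein (2008) give a test that, with high probability, picks a truthful expert over any rival who disagrees with him often enough. We ask whether tests with this guarantee can rank experts whose information is not nested. Experts meet in pairs, observe each other's past forecasts, and are judged on realized forecasts and binary outcomes only.

For every tournament and every bound on the number of disagreements, we construct a finite-horizon environment with a common prior in which all tests with the guarantee reproduce the tournament. Each designated winner is picked with probability as close to one as desired, whatever his rival does. With an infinite horizon, the tournament holds with probability one for the likelihood ratio and derivative tests. If the winner may respond to his rival's strategy, it also holds for every test that picks a truthful expert unless the forecasts merge. The proofs exploit the fact that an accurate forecaster can be forced to transmit information that he cannot read himself.

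> "So, naturalists observe, a flea
> Hath smaller fleas that on him prey."
>
> Swift

## 1 Introduction

A probabilistic forecaster is hard to test on his own. Foster and Vohra (1998) showed that an ignorant forecaster can pass calibration tests. Sandroni (2003) extended this to all finite-horizon tests that pass the truth.

Al-Najjar and Weinstein (2008) found that comparison does better. If one of two experts reports the true probabilities, then with high probability a likelihood ratio test picks him, unless the forecasts are close in all but a bounded number of periods. They observe that an expert with a finer partition can take the place of one who knows the truth. They conclude that probabilistic truth is best understood in relative terms, as the belief of the most knowledgeable expert.

Feinberg and Stewart (2008) obtain a related guarantee from cross-calibration. Kavaler and Smorodinsky (2019) characterize a limiting likelihood ratio test, the derivative test, by axioms. Babichenko (2026) identifies the better informed of two strategic decision makers. These guarantees concern an agent who is correct, or who has all of his rival's information. At the other extreme, Olszewski and Sandroni (2009) show that several ignorant experts can pass together.

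The usual case lies in between, with each expert knowing something that the others do not. Does a comparative test then rank the experts? If the likelihood ratio test does not, can some other test do so while still recognizing the truth?

We show that none can, when experts see each other's past forecasts and the test uses only the realized history. Prescribe a winner for every pair of experts in any way. Theorem 1 constructs an environment in which every test with a given guarantee of the Al-Najjar–Weinstein form returns the prescribed winners, with arbitrarily high probability. The guarantee may require any finite number of disagreements, and the losers may use any strategies. In particular, Expert 1 can beat Expert 2, who beats Expert 3, who beats Expert 1. Section 4 obtains such cycles with probability one over an infinite horizon.

The difficulty is that the guarantee restricts a test only when an expert is truthful. Each winner must therefore look truthful in his match, while his rival is unable to stay close to him. Yet the same rival must look truthful in the matches that he wins.

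Our construction gives all experts almost the same forecasts. The tiny differences between them contain a watermark that encodes a later outcome. The designated loser's data carry the watermark, and only the designated winner can read it. If the loser forecasts accurately, he passes the watermark on, and the winner predicts something that he cannot. If he distorts his forecasts enough to erase it, he disagrees too often with an apparently truthful expert.

The theorem has the form of McGarvey's (1953) theorem that every tournament is a majority relation. However, a random ranking of three experts gives winning probabilities that sum to at most 2 around a cycle, while ours approach 3. The detector comes from spread-spectrum watermarking (Cox, Kilian, Leighton and Shamoon, 1997). The idea that accuracy forces correlation with a hidden code is familiar from fingerprinting (Tardos, 2008). We also use Wyner's (1975) device of concealing a message among random decoys, and an entropy bound on the movement of beliefs of the kind used by Neyman (2012). We know of no earlier result on the transitivity of comparative tests.

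## 2 Model

In each period $t=1,\dots,n$, two experts simultaneously announce probabilities that the outcome $a_t\in\{0,1\}$ will be 1. Both forecasts and the outcome then become public. A *history* lists these forecasts and outcomes. A *test* is a Borel function of the complete history that picks one expert or is inconclusive. We take tests to be symmetric in the two experts.

An expert is *truthful* for a distribution $P$ on outcome sequences if he announces its one-step conditional probabilities. A period is an *$\epsilon$-disagreement* if the two forecasts differ by at least $\epsilon$.

Fix any function $K:(0,1)\to[0,\infty)$. A test is *$K$-sound* if the following holds for every $\epsilon\in(0,1)$ and every $P$. When outcomes follow $P$ and one expert is truthful, then, whatever the other's strategy,

$$
\Pr\{\text{the truthful expert is not picked, and there are more than }K(\epsilon)\ \epsilon\text{-disagreements}\}\le\epsilon .
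$$

This is the conclusion of Theorem 1 of Al-Najjar and Weinstein.

For example, the *likelihood ratio test with margin* $c\ge1$ picks an expert if the likelihood he assigns to the outcomes exceeds $c$ times his rival's. Their test has $c=1$. Let $q_t$ be the truthful forecast, $y_t$ the rival's, and $L_t$ the rival's likelihood divided by the truthful expert's. Since $\sqrt{qy}+\sqrt{(1-q)(1-y)}\le e^{-(q-y)^2/2}$, the process

$$
\sqrt{L_t}\,\exp\Big(\tfrac12\sum_{\tau\le t}(q_\tau-y_\tau)^2\Big)\tag{1}
$$

is a nonnegative supermartingale. By Markov's inequality, the test is $K$-sound with $K(\epsilon)=2\epsilon^{-2}\log(\sqrt c/\epsilon)$.

An *environment* for experts $1,\dots,m$ consists of a random state $\omega$ with a commonly known prior, a distribution $P_\omega$ on outcome sequences, and a signal for each expert. Signals are functions of $\omega$ and are observed before play. This is the partition model of Al-Najjar and Weinstein, without the assumption that the partitions are nested.

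A *match* involves two of the experts, and the others make no forecasts in it. A strategy is a measurable rule that chooses forecasts from the expert's signal, his private randomization, and the history of the match. It may depend on the rival's identity. An expert gets 1 if he is picked, 0 if his rival is, and $1/2$ otherwise.

A *tournament* specifies, for each pair of distinct experts, exactly one of $i\to j$ and $j\to i$.

*Notational conventions.* Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy, and $d(p\|q)$ for its value at two Bernoulli distributions. Relative entropy is at most the $\chi^2$ divergence, so

$$
d(p\|q)\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{2}
$$

We also use the chain rule and Pinsker's inequality, $\|P-Q\|_1^2\le2D(P\|Q)$. See Cover and Thomas (2006).

## 3 Every Tournament Can Occur

**Theorem 1** *For every number of experts $m\ge2$, every function $K$, and every $\alpha\in(0,1)$, there is a horizon $n$ with the following property. For every tournament there is an $n$-period environment with finitely many states such that, whenever $u\to v$, expert $u$ has a strategy with which he is picked with probability at least $1-\alpha$ in his match with $v$. The same strategy works against every strategy of $v$ and under every $K$-sound test.*

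The tester may know the environment when she chooses her test. The theorem also implies that the values of the matches obey essentially no restrictions.

**Corollary 2** *Let $\gamma_{ij}\in[0,1]$ satisfy $\gamma_{ij}+\gamma_{ji}=1$ for $i\ne j$. For every $K$ and $\alpha$ there is a finite environment in which, under every $K$-sound test, each expert $i$ can secure a payoff of at least $\gamma_{ij}-\alpha$ against each $j$.*

**Proof:** Draw a tournament with $\Pr(i\to j)=\gamma_{ij}$, reveal it to all experts, and run the corresponding environment of Theorem 1. ■

In the rest of this section, $u\to v$. The forecasts of $u$ and $v$ in their match are denoted by $q_t$ and $y_t$.

### 3.1 Looking Truthful

Fix strategies for the match, and let $h^{t-1}$ be the history before period $t$. Define

$$
p_t=\Pr(a_t=1\mid h^{t-1},q_t,y_t).
$$

The *defect* of $u$ in period $t$ is $E\,d(p_t\|q_t)$. If $h^{t-1}$, $q_t$ and $y_t$ are measurable with respect to a $\sigma$-field $\mathcal H$, Jensen's inequality gives

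$$
E\,d(p_t\|q_t)\le E\,d\big(\Pr(a_t=1\mid\mathcal H)\,\big\|\,q_t\big).\tag{3}
$$

**Lemma 3** *Let $\mathbf P$ be the law of the history and $\Delta$ the sum of the defects, over a finite or infinite horizon. There is a mixture $\mathbf Q$ of laws of matches in which $u$ is truthful such that $D(\mathbf P\|\mathbf Q)=\Delta$.*

**Proof:** Define $\mathbf Q$ recursively. Draw $(q_t,y_t)$ from a fixed version of its $\mathbf P$-conditional law given $h^{t-1}$. Then set $a_t=1$ with probability $q_t$. The chain rule gives $D(\mathbf P\|\mathbf Q)=\Delta$ for a finite horizon. Relative entropy on infinite histories is the limit of its finite-horizon values.

The draw of $(q_t,y_t)$ can be written as a Borel function of $h^{t-1}$ and an independent uniform variable $U_t$. Once the sequence $(U_t)$ is fixed, both forecasts are functions of past outcomes. The first is then truthful for the law of the outcomes, and the second is a pure strategy. ■

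It therefore suffices to give $u$ a strategy that has a small total defect and forces many disagreements.

### 3.2 A Watermarked Block

The environment is a succession of independent *blocks*. Each block belongs to an edge $i\to j$ of the tournament. We call $i$ its *reader* and $j$ its *carrier*.

A block has three positive integer parameters: an even number $N\ge512$, a length $\ell$, and a list size $M$. Put

$$
\eta=1/N,\qquad\lambda=\ell\eta^2 .
$$

On the circle $\mathbb Z_N=\{0,\dots,N-1\}$, define the tent function

$$
F(z)=\tfrac14+\eta\min(z,N-z)\in[\tfrac14,\tfrac34].
$$

Let $\sigma(z)$ equal $1$ for $0<z<N/2$, equal $-1$ for $z>N/2$, and equal $0$ at the turning points $0$ and $N/2$. Also put $\bar F(z)=\big(F(z-1)+F(z+1)\big)/2$.

Nature draws the following variables independently and uniformly:

- a sequence $s\in\mathbb Z_N^\ell$;
- *watermarks* $\xi^1,\dots,\xi^M\in\{-1,1\}^\ell$;
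- *labels* $\beta^1,\dots,\beta^M\in\{0,1\}$;
- an index $W\in\{1,\dots,M\}$.

Set $x=s-\xi^W$ modulo $N$. Then $x$ is also uniform and independent of $(\xi,\beta,W)$.

The block lasts $\ell+1$ periods, which we number from 1. Given the state, its first $\ell$ outcomes are independent, with $\Pr(a_t=1)=F(s_t)$. Its last outcome is $\beta^W$. The signals are as follows.

| Expert | Signal about the block |
|---|---|
| Reader | $x$, all the watermarks, and all the labels |
| Carrier | $s$ |
| Everyone else | $x$ and $s$ |

Every expert knows the first $\ell$ probabilities to within $\eta$. Only the carrier has no way of forecasting from $x$.

### 3.3 The Winner's Strategy

Fix a tolerance $\epsilon\in[2\eta,1/256]$ and a number $\delta\in(0,1/4]$ for the block. Expert $u$ plays according to who its reader is.

**(A) Neither $u$ nor $v$ is the reader.** Then $u$ knows $s$. He forecasts $F(s_t)$ in the first $\ell$ periods and $1/2$ in the last.

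**(B) The reader is $v$.** Since $u\to v$, expert $u$ is not the carrier, so he knows $x$. He ignores $s$. He forecasts $\bar F(x_t)$ in the first $\ell$ periods and $1/2$ in the last.

**(C) The reader is $u$.** In the first $\ell$ periods he uses an *admissible rule*. This means that $|q_t-F(x_t)|\le\eta$, and that $q_t$ depends only on the public history and on $(x_\tau,\xi^1_\tau,\dots,\xi^M_\tau)$ for $\tau\le t$. The simplest example is the *plain rule* $q_t=F(x_t)$.

Call a period $t\le\ell$ *exceptional* if $|y_t-F(x_t)|>\epsilon$. In the last period $u$ forecasts $1/2$, unless $v$ is the carrier and there were at most $\ell\eta$ exceptional periods. In that event he *bets*. He computes

$$
Z(w)=\sum_{t=1}^\ell\sigma(x_t)\,\xi^w_t\,[\,y_t-F(x_t)\,]_\epsilon ,
$$

where $[\cdot]_\epsilon$ denotes truncation to $[-\epsilon,\epsilon]$. He takes the first maximizer $\hat w$ of $Z$ and assigns probability $1-\delta$ to the outcome $\beta^{\hat w}$.

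Let $\mathcal E$ be the $\sigma$-field generated by Nature's draws for all other blocks, the outcomes before this block, and the randomization of $v$. It is independent of this block's draws and outcomes. In earlier blocks $u$ makes no use of his signal about this one. Hence the history before the block is determined by $\mathcal E$ and by $v$'s signal about the block.

The next lemma says that a carrier who stays accurate cannot hide the watermark. Its proof is in the Appendix.

**Lemma 4** *Suppose $u$ is the reader and $v$ the carrier. For every admissible rule and every strategy of $v$,*

$$
\Pr(u\text{ bets and }\hat w\ne W)\le\pi:=Me^{-\lambda/(128\epsilon^2)}+e^{-2\ell\eta}.
$$

Call a block *decisive* if it contains more than $\ell\eta$ periods that are $(\epsilon/2)$-disagreements, or if its last period is a $(1/4)$-disagreement.

**Lemma 5** *For every strategy of $v$:*

(a) *In case (A), the block's total defect is zero.*

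(b) *In case (B), it is at most $2e^{6\lambda}/M$.*

(c) *In case (C), the last period's defect is at most $2\delta+\pi\log(1/\delta)$. Under the plain rule, the other periods contribute at most $6\lambda$.*

(d) *A block belonging to $u\to v$ is decisive with probability at least $1/2$, conditional on the preceding history.*

**Proof:** (a) Apply (3) with $\mathcal H$ generated by $\mathcal E$, $x$, $s$ and past outcomes. The forecasts of $u$ are exactly the conditional probabilities.

(b) Apply (3) with $\mathcal H$ generated by $\mathcal E$, the reader's signal and past outcomes. This is legitimate because $u$ ignores $s$. Given the reader's signal, the block's outcomes have law $\bar P=M^{-1}\sum_wP_w$, where $P_w$ is their law when $W=w$. Let $Q_x$ be the product law defined by $u$'s forecasts. By the chain rule, the total defect is at most $E\,D(\bar P\|Q_x)$.

Given $x$, the random measures $P_1,\dots,P_M$ are independent and identically distributed, with mean $Q_x$. Therefore

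$$
E\,D(\bar P\|Q_x)\le E\sum_a\frac{(\bar P(a)-Q_x(a))^2}{Q_x(a)}\le\frac1M\,E\sum_a\frac{P_1(a)^2}{Q_x(a)},
$$

where $a$ ranges over $\{0,1\}^{\ell+1}$. The last sum factors over periods. Since $|F(x_t\pm1)-\bar F(x_t)|\le\eta$, each of the first $\ell$ factors is at most $1+6\eta^2$ by (2). The last factor is 2.

(c) Let $\mathcal J$ be generated by $\mathcal E$, $s$, $\xi$, $W$ and the first $\ell$ outcomes. It determines the history through period $\ell$, the forecast $y_{\ell+1}$, the decision to bet, and $\hat w$. The labels are independent of $\mathcal J$.

Apply (3) with $\mathcal H$ generated by $\mathcal J$ and $q_{\ell+1}$. When $u$ does not bet, the conditional probability and his forecast are both $1/2$. When he bets, relative entropy is at most his conditional expected logarithmic loss. His loss is $-\log(1-\delta)\le2\delta$ if $\hat w=W$, and at most $\log(1/\delta)$ otherwise. Lemma 4 gives the first claim. For the second, condition on the whole state, $v$'s randomization and past outcomes, and use (2) with $|F(s_t)-F(x_t)|=\eta$.

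(d) Every exceptional period is an $(\epsilon/2)$-disagreement, because $\eta\le\epsilon/2$. So the block is decisive if $u$ does not bet. If he bets, then given $\mathcal J$ his last forecast is equally likely to be $\delta$ or $1-\delta$. At least one of these is at distance $1/4$ or more from $y_{\ell+1}$. ■

### 3.4 Choosing the Parameters

The plain rule's defect is governed by $\lambda$, while the legibility of the watermark is governed by $\lambda/\epsilon^2$. We can make the first small and the second large. Holding both essentially fixed, we can then make $\ell\eta=\lambda N$ as large as the test requires.

**Lemma 6** *For every $\kappa\in(0,1)$ and every function $K$, the parameters can be chosen so that $\epsilon\le\kappa$, $\ell\eta\ge K(\epsilon/2)$, and the block's total defect is at most $\kappa$ in all three cases when $u$ uses the plain rule.*

**Proof:** Take $\delta=\kappa/8$ and $M=\lceil4/\kappa\rceil$. Choose $\epsilon\le\min(\kappa,1/256)$ so small that

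$$
M\exp\Big(-\frac{\kappa/24}{128\epsilon^2}\Big)\log\frac1\delta\le\frac\kappa8 .
$$

Set $\ell=\lceil\kappa N^2/24\rceil$. For large even $N$ we have $\kappa/24\le\lambda\le\kappa/12$, $2\eta\le\epsilon$, $\ell\eta\ge K(\epsilon/2)$, and $e^{-2\ell\eta}\log(1/\delta)\le\kappa/8$. The bound in Lemma 5(b) is then at most $4/M\le\kappa$. The bounds in Lemma 5(c) sum to at most $\kappa/4+\kappa/4+\kappa/2$. ■

**Proof of Theorem 1:** Choose $R$ so that a binomial variable with $R$ trials and success probability $1/2$ exceeds $K(\alpha/4)$ with probability at least $1-\alpha/4$. Give each edge $R$ blocks, making $B=R\binom m2$ in all. Use the parameters of Lemma 6 with $\kappa=\alpha^2/(8B)$. The horizon $n=B(\ell+1)$ does not depend on the tournament.

Let $u$ play as in Section 3.3 with the plain rule. Fix any strategy of $v$ and any $K$-sound test. Let $G$ be the set of histories with more than $K(\epsilon/2)$ disagreements of size $\epsilon/2$, or more than $K(\alpha/4)$ disagreements of size $\alpha/4$. A history with more than $K(\alpha/4)$ decisive blocks lies in $G$. Lemma 5(d) therefore gives $\mathbf P(G)\ge1-\alpha/4$.

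Take $\mathbf Q$ from Lemma 3. Soundness applies to each component of this mixture, so

$$
\mathbf Q(G\text{ occurs and }u\text{ is not picked})\le\epsilon/2+\alpha/4\le\alpha/2 .
$$

The total defect is at most $\alpha^2/8$. By Pinsker's inequality, $\mathbf P$ and $\mathbf Q$ differ by at most $\alpha/4$ on any event. Thus $u$ fails to be picked with probability at most $\alpha/4+\alpha/2+\alpha/4=\alpha$. ■

## 4 Infinite Horizon

Let $G$ be a Borel set of infinite histories. A test is *sound on $G$* if, for every true process and every rival strategy, there is probability zero that $G$ occurs and the truthful expert is not picked.

For a nondecreasing $\psi:[0,1]\to[0,\infty)$ that vanishes only at zero, put

$$
G_\psi=\Big\{\sum_t\psi(|q_t-y_t|)=\infty\Big\}.
$$

For $\psi(z)=z^2$, convergence of the supermartingale (1) gives $L_t\to0$ almost surely on $G_\psi$. The infinite-horizon test of Al-Najjar and Weinstein and the derivative test both pick the truthful expert in that event. Both are therefore sound on this $G_\psi$.

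**Theorem 7** *For every such $\psi$ and every finite tournament, there is an infinite-horizon environment with the following property. Whenever $u\to v$, expert $u$ has one strategy with which he is picked with probability one, against every strategy of $v$ and under every test that is sound on $G_\psi$.*

**Proof:** Play rounds $r=1,2,\dots$, each containing one block for every edge. In round $r$ use Lemma 6 with $\kappa=2^{-r}$ and $K=1/\psi$. Let $u$ use the plain rule.

Each decisive block contributes at least $\min\{1,\psi(1/4)\}$ to the series defining $G_\psi$. By Lemma 5(d) and the conditional Borel–Cantelli lemma, almost surely infinitely many blocks are decisive. Hence $\mathbf P(G_\psi)=1$.

The total defect is finite, so $\mathbf P$ is absolutely continuous with respect to the law $\mathbf Q$ of Lemma 3. The event that $G_\psi$ occurs and $u$ is not picked is $\mathbf Q$-null, and so it is $\mathbf P$-null. ■

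The infinite-horizon guarantee stated by Al-Najjar and Weinstein is weaker than soundness on any $G_\psi$. It says only that the truthful expert is picked almost surely unless $|q_t-y_t|\to0$. This leaves the carrier room to hide behind noise that vanishes very slowly.

We can remove that room. Put

$$
G_*=\{\,|q_t-y_t|\ge1/512\text{ infinitely often}\,\}.
$$

Every test with their guarantee is sound on $G_*$. So is cross-calibration with cells shorter than $1/1024$, read as picking an expert when he alone passes. Indeed, Feinberg and Stewart show that a truthful expert passes almost surely against any rival. On $G_*$ some pair of cells with disjoint closures recurs infinitely often, and the frequency of ones in those periods cannot approach both cells.

**Theorem 8** *For every finite tournament there is an infinite-horizon environment with the following property. Whenever $u\to v$, for every strategy of $v$, expert $u$ has a reply with which he is picked with probability one under every test that is sound on $G_*$.*

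The reply depends on $v$'s strategy, though not on the test. Thus $v$ cannot secure a positive payoff, and he loses almost surely in any equilibrium of the match.

The proof makes the watermark legible at a fixed tolerance. The plain rule would then have infinite total defect. The reader avoids this by learning from his rival's forecasts.

**Proof:** Again give every edge one block in each round $r=1,2,\dots$. Take

$$
N=2^{r+9},\qquad\ell=rN^2,\qquad M=\lceil e^{7r}\rceil,\qquad\epsilon=1/256,\qquad\delta=2^{-r-1},
$$

so that $\lambda=r$. Fix a strategy of $v$.

Consider a block whose reader is $u$. For $t\le\ell$, let $\mathcal F_t$ be generated by the public history before period $t$ and by $(x_\tau,\xi^1_\tau,\dots,\xi^M_\tau)$ for $\tau\le t$. Define recursively

$$
q_t=\sum_w\Pr(W=w\mid\mathcal F_t)\,F(x_t+\xi^w_t).
$$

This rule is admissible and takes values in $[1/4,3/4]$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $y_t$. Then $\Pr(a_t=1\mid\mathcal G_t)$ is given by the same formula, with $\mathcal G_t$ in place of $\mathcal F_t$. Every $F(x_t+\xi_t^w)$ is within $\eta$ of $F(x_t)$, so

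$$
\big|\Pr(a_t=1\mid\mathcal G_t)-q_t\big|\le\eta\sum_w\big|\Pr(W=w\mid\mathcal G_t)-\Pr(W=w\mid\mathcal F_t)\big| .
$$

By (2), (3) and Pinsker's inequality, the defect in period $t$ is at most

$$
12\eta^2\big[H(W\mid\mathcal F_t)-H(W\mid\mathcal G_t)\big],
$$

where $H$ denotes conditional entropy. Since $\mathcal G_t\subset\mathcal F_{t+1}$, the first $\ell$ periods contribute at most $12\eta^2\log M$.

Together with Lemma 5, this bounds the total defect of any block in round $r$ by

$$
2e^{-r}+12\cdot4^{-r-9}(7r+1)+2^{-r}+\big(2e^{-505r}+e^{-2rN}\big)(r+1)\log2 .
$$

This is summable in $r$, so $\mathbf P$ is absolutely continuous with respect to $\mathbf Q$. Almost surely infinitely many blocks are decisive, and each contains a $(1/512)$-disagreement. Thus $\mathbf P(G_*)=1$, and the proof ends as in Theorem 7. ■

## 5 Discussion

### 5.1 Sealed Forecasts

Say that forecasts are *sealed* if a strategy may use past outcomes but not the rival's past forecasts. Theorem 1 then fails.

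**Proposition 9** *Suppose forecasts are sealed, the horizon is finite, and the likelihood ratio test with margin $c$ is used. In any environment, among any $m$ experts arranged in a circle, there is one who cannot secure being picked over his successor with probability greater than $1-1/m+1/c$.*

**Proof:** Let $P_i$ be the probability of the realized outcome sequence conditional on $i$'s signal. The inequalities $P_i>P_{i+1}$ cannot all hold around the circle. So for some $i$, the $i$th inequality has probability at most $1-1/m$.

Let expert $i+1$ report his conditional probabilities, and let $f_i$ be the likelihood produced by any sealed strategy of $i$. Then $E[f_i/P_i]\le1$. If $i$ is picked, either $f_i>cP_i$ or $P_i>P_{i+1}$. The first event has probability at most $1/c$. ■

The restriction to realized histories is needed for the same reason. A tester who receives complete strategies can evaluate each as if the rival always announced $1/2$. This seals the forecasts and leaves a truthful expert unaffected.

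### 5.2 Reversing a Verdict

Making forecasts public can reverse the comparison of just two experts.

**Proposition 10** *Take the environment constructed for Theorem 8, with two experts and $1\to2$. If forecasts are sealed, Expert 2 has a strategy such that, against every strategy of Expert 1, the ratio of Expert 1's likelihood to his own tends to zero almost surely.*

**Proof:** Let Expert 2 forecast as in case (A), with likelihood $f_2$. Let $Q$ be the likelihood of the forecasts in case (B), and $P_1$ the likelihood conditional on Expert 1's signal. For any sealed strategy with likelihood $f_1$, write

$$
\frac{f_1}{f_2}=\frac{f_1}{P_1}\cdot\frac{P_1}{Q}\cdot\frac{Q}{f_2}.
$$

The first factor is a nonnegative supermartingale, so it is almost surely bounded. The calculation in Lemma 5(b) gives $E\,D(P_1\|Q)\le\sum_r2e^{-r}<\infty$, so the second factor has a finite limit almost surely.

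Conditional on $x$ and $s$ in all blocks, Expert 2 is truthful. His forecast differs from $\bar F(x_t)$ by $\eta$ whenever $x_t$ is not a turning point. Since $\ell\eta^2=r$, the sum of the squared differences diverges almost surely. By (1), the third factor tends to zero. ■

The likelihood ratio test thus picks Expert 2 when the experts work apart. When they watch each other and Expert 1 replies as in Theorem 8, every test sound on $G_*$ picks Expert 1.

### 5.3 Nested Information

If $j$'s signal determines $i$'s, then $j$ can use any strategy of $i$, with independent randomization. By symmetry, $i$ is then picked with probability at most $1/2$. So when partitions form a chain, there is no cycle in which every expert secures being picked with probability above $1/2$. This covers the case studied by Al-Najjar and Weinstein.

## 6 Concluding Remarks: *Comparing vs. Ranking*

A tester who watches one of our matches sees almost exactly what she would see if the winner knew the true process. Yet the winner may lose his next match just as convincingly. Part of his advantage comes from what he can extract from a particular opponent.

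The environments are specially built and their horizons are long, so the results say nothing about how common cycles are in practice. They show that the ability to recognize a truthful expert does not make public pairwise contests a way of defining the most knowledgeable one. Such a definition needs a restriction on the experts' information, or on what they can learn from each other.

## A Appendix: Reading the Watermark

We use two standard bounds.

- *Azuma–Hoeffding:* a sum of $\ell$ martingale differences, each bounded in absolute value by $b$, is at least $z>0$ with probability at most $e^{-z^2/(2\ell b^2)}$.
- *Chernoff:* a binomial variable with mean $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$.

**Proof of Lemma 4:** Let $\mathcal K_t$ be generated by $\mathcal E$, $s$, $W$, and the outcomes and watermark coordinates of the block's periods before $t$. By admissibility and induction, $\mathcal K_t$ determines the history before $t$. The carrier's signal about the block is $s$, so $\mathcal K_t$ also determines $y_t$. The signs $\xi^1_t,\dots,\xi^M_t$ are independent and uniform given $\mathcal K_t$, because the law of the first $\ell$ outcomes depends only on $s$.

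Condition on $W$ and take $w\ne W$. The sign $\xi^w_t$ is independent of $\mathcal K_t$ and $x_t$ jointly. The terms of $Z(w)$ are therefore martingale differences bounded by $\epsilon$, and

$$
\Pr\{Z(w)\ge\ell\eta/2\mid W\}\le e^{-\lambda/(8\epsilon^2)}.\tag{4}
$$

For the true watermark, define

$$
V_t=\sigma(s_t)\,\xi^W_t\,[\,y_t-F(s_t)\,]_{2\epsilon}.
$$

These are martingale differences bounded by $2\epsilon$, so

$$
\Pr\Big\{\sum_tV_t\le-\ell\eta/4\Big\}\le e^{-\lambda/(128\epsilon^2)}.\tag{5}
$$

Call period $t$ a *corner* if $s_t$ is within one step of $0$ or $N/2$ on the circle. The number of corners is binomial with mean $6\ell\eta$. Hence

$$
\Pr\{\text{there are at least }12\ell\eta\text{ corners}\}\le e^{-2\ell\eta}.\tag{6}
$$

In a period that is neither a corner nor exceptional, neither truncation binds, and

$$
\sigma(x_t)=\sigma(s_t)\in\{-1,1\},\qquad F(s_t)-F(x_t)=\eta\,\sigma(s_t)\,\xi^W_t .
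$$

The corresponding term of $Z(W)$ is therefore exactly $\eta+V_t$. In any other period the term is at least $-\epsilon$, which is at least $\eta+V_t-4\epsilon$.

If $u$ bets, there are at most $\ell\eta$ exceptional periods. Outside the events in (5) and (6), we then have

$$
Z(W)\ge\ell\eta-\frac{\ell\eta}4-4\epsilon\cdot13\,\ell\eta>\frac{\ell\eta}2,
$$

since $\epsilon\le1/256$. If in addition none of the $M-1$ events in (4) occurs, then $\hat w=W$. The probabilities of the excluded events sum to at most $\pi$. ■
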